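\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Sol}{\mathcal S}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}

\title{\bf A Short Proof of the Structure Theorem for Generalized Polyhedral DC Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
\noindent{\bf Abstract.} A theorem of Huong, Huyen, and Yen says that the local solution set and the global solution set of a DC program with a generalized polyhedral second component are finite unions of convex sets. We derive it from an explicit formula whose proof takes a few lines and uses no subdifferentials. If the second component has $q$ affine pieces, the formula needs only $q$ convex sets, instead of $2^q-1$, and this number is sharp. It also yields the polyhedral version of the theorem and the constancy of the objective function on each connected component of the local solution set, under weaker assumptions.

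\medskip
\noindent{\bf Mathematics Subject Classification (2020).} 90C26, 90C48, 52A07.

\medskip
\noindent{\bf Key Words.} DC program, generalized polyhedral convex function, minimum of convex functions, local solution set, connected component.
\end{quote}

\section{Introduction}

A \textit{polyhedral convex function} on $\R^n$ is one whose epigraph is cut out by finitely many linear inequalities. If it is proper, then on its effective domain it is the maximum of finitely many affine functions \cite[Section~19]{Rock}. Luan, Yao, and Yen \cite{LYY} proved the same for \textit{generalized polyhedral convex functions} on locally convex spaces. Subtracting such a function $h$ from a convex function $g$ therefore gives a DC (difference of convex) function that is the minimum of finitely many convex pieces. In $\R^n$, Pham Dinh and Le Thi \cite{PL} used this observation to reduce the global minimization of $g-h$ to finitely many convex programs.

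Huong, Huyen, and Yen \cite{HHY} studied the minimization of $g-h$ on a nonempty closed convex subset $C$ of a locally convex Hausdorff space. Their structure theorem \cite[Theorem~4.1]{HHY} can be stated as follows. \textit{Let $g$ be proper, convex, and lower semicontinuous, let $h$ be proper and generalized polyhedral convex, and let $C\subset\dom g\cap\operatorname{int}(\dom h)$. Then the local solutions form a finite union of convex sets, and the global solutions form a finite union of closed convex sets.} They sharpened the conclusion for generalized polyhedral $g$ and $C$ \cite[Theorem~4.2]{HHY} and described the connected components of the local solution set \cite[Theorems~4.5 and~4.6]{HHY}. Their proof first characterizes local solutions by an inclusion between subdifferentials. It then applies the maximum rule and the Fermat rule, and attaches one set to each nonempty collection of affine pieces of $h$. All references to \cite{HHY} are to the arXiv version of November 2024.

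Pointwise tests for local minimizers of a minimum of convex functions are known in finite dimensions. Dao and Tam \cite[Proposition~5.2(d)]{DT} showed that a point is a local minimizer exactly when it minimizes every piece active at it. Cui and Pang \cite[Proposition~2(b) and its proof]{CP} observed that every local minimum value is the optimal value of a piece. Van Dessel and Glineur \cite[Lemma~2.3]{VG} proved that a minimizer of one piece is a local minimizer if no piece active at it has a smaller optimal value. These results are the closest to our argument, and the two lemmas of Section~3 are variants of them.

Our aim is a direct proof of the structure theorem. Let $h_1,\dots,h_q$ be the affine pieces of $h$, and let $\alpha_i$ and $\Sol^i$ be the infimum and the set of minimizers of $g-h_i$ on $C$. We show that the local solution set equals
\begin{equation}\label{intro}
\bigcup_{i=1}^q\big\{x\in\Sol^i \mid h_j(x)<h_i(x)\ \text{ whenever }\ \alpha_j\ne\alpha_i\big\}.
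\end{equation}
The list of strict inequalities depends on $i$ but not on $x$. So it defines a single open convex set, whose openness gives local optimality and whose convexity gives the theorem. We are not aware of an earlier statement of \eqref{intro} or of the resulting bound $q$. The proof relies on no result of the papers just cited. In particular, it avoids three auxiliary statements of \cite{HHY} that fail as stated (see Remarks~\ref{rem1} and~\ref{rem2}).

Section~2 fixes the notation. The two inclusions behind \eqref{intro} are proved in Section~3. Section~4 deduces the four theorems of \cite{HHY} mentioned above and gives examples. Section~5 concludes.

\section{Preliminaries}

Throughout, $X$ is a real topological vector space with dual $X^*$. A function $\psi:X\to\R\cup\{+\infty\}$ is \textit{proper} if $\dom\psi:=\{x\mid\psi(x)<+\infty\}$ is nonempty. Its \textit{epigraph} is $\epi\psi:=\{(x,t)\in X\times\R\mid\psi(x)\le t\}$.

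\subsection{Generalized polyhedral convexity}

\begin{Definition}[see {\cite[p.~133]{BS}} and {\cite[Definition~3.1]{LYY}}]
A set is \textit{generalized polyhedral convex} if it consists of the points of a closed affine subspace that satisfy finitely many non-strict continuous affine inequalities. A function is \textit{generalized polyhedral convex} if its epigraph is such a set.
\end{Definition}

The next fact is part of \cite[Theorem~3.2]{LYY} and is also the starting point of \cite{HHY}. We include a proof for completeness.

\begin{Lemma}\label{rep}
A proper generalized polyhedral convex function $\psi$ coincides on $\dom\psi$ with the maximum of finitely many continuous affine functions on $X$.
\end{Lemma}

\begin{proof}
Write $\epi\psi=\{(x,t)\in L\mid\langle a_k^*,x\rangle+b_kt\le c_k,\ k=1,\dots,p\}$ with $L$ affine and $a_k^*\in X^*$. The epigraph contains an upward vertical half-line. Hence $L$ is invariant under vertical translations and $b_k\le0$ for all $k$. For $x\in\dom\psi$, the inequalities with $b_k=0$ hold, and $(x,t)\in L$ for all $t$. Thus $t\ge\psi(x)$ if and only if $t\ge(\langle a_k^*,x\rangle-c_k)/|b_k|$ for every $k$ with $b_k<0$. There is at least one such $k$ because $\psi(x)>-\infty$.
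\end{proof}

\subsection{The DC program and its convex subproblems}

We consider the problem
\begin{equation}\label{P}
\text{Minimize}\ \ f(x):=g(x)-h(x),\quad x\in C,
\end{equation}
under the following standing assumption, which is implied by the hypotheses of \cite[Theorem~4.1]{HHY}.

\begin{itemize}
\item[\bf(A)] \textit{The function $g$ is proper and convex, $h$ is proper and generalized polyhedral convex, and $C$ is a nonempty convex subset of $\dom g\cap\dom h$.}
\end{itemize}

As in \cite{HHY}, $\Sol$ is the set of global solutions and $\Sol_1$ is the set of local solutions. Thus $\bar x\in\Sol_1$ means that $\bar x\in C$ and $f(x)\ge f(\bar x)$ for all $x\in C$ in some neighborhood of $\bar x$.

By Lemma~\ref{rep}, $h=\max_{j\in J}h_j$ on $C$, where $J=\{1,\dots,q\}$ and each $h_j$ is continuous and affine on $X$. The functions $f_j:=g-h_j$ are finite and convex on $C$, and
\[
f=\min_{j\in J}f_j\quad\text{on } C.
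\]
The indices \textit{active} at $x\in C$ form the nonempty set
\[
J(x):=\{j\in J\mid h_j(x)=h(x)\}=\{j\in J\mid f_j(x)=f(x)\}.
\]
For $i\in J$, put
\[
\alpha_i:=\inf_{x\in C}f_i(x)\in\R\cup\{-\infty\},\qquad
\Sol^i:=\{x\in C\mid f_i(x)\le\alpha_i\}.
\]
The set $\Sol^i$ of minimizers of $f_i$ on $C$ is convex, and it may be empty.

Recall that a local minimizer $\bar x$ of a convex function $\varphi:C\to\R$ is a global one. Indeed, for $x\in C$ and small $t>0$ one has
$\varphi(\bar x)\le\varphi((1-t)\bar x+tx)\le(1-t)\varphi(\bar x)+t\varphi(x)$.

\section{Optimality Conditions}

For $i\in J$, define
\begin{equation}\label{U}
U_i:=\{x\in X\mid h_j(x)<h_i(x)\ \text{ for all } j\in J \text{ with } \alpha_j\ne\alpha_i\}.
\end{equation}
This set is open and convex, since it is given by finitely many strict continuous affine inequalities. If there are none, then $U_i=X$.

The first lemma is a necessary condition for local optimality (compare \cite{CP,DT}).

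\begin{Lemma}\label{nec}
If $\bar x\in\Sol_1$ and $i\in J(\bar x)$, then $\alpha_i=f(\bar x)$ and $\bar x\in\Sol^i\cap U_i$.
\end{Lemma}

\begin{proof}
For $x\in C$ near $\bar x$ we have $f_i(x)\ge f(x)\ge f(\bar x)=f_i(\bar x)$. As $f_i$ is convex, it follows that $\bar x\in\Sol^i$ and $\alpha_i=f(\bar x)$. This holds for every active index. So any $j$ with $\alpha_j\ne\alpha_i$ is inactive at $\bar x$, that is, $h_j(\bar x)<h(\bar x)=h_i(\bar x)$. Hence $\bar x\in U_i$.
\end{proof}

The second lemma says that the condition is sufficient (compare \cite{VG}).

\begin{Lemma}\label{suf}
If $\bar x\in\Sol^i\cap U_i$, then $\bar x\in\Sol_1$ and $i\in J(\bar x)$.
\end{Lemma}

\begin{proof}
Let $x\in C\cap U_i$ and pick $j\in J(x)$. Since $h_j(x)\ge h_i(x)$, definition \eqref{U} forces $\alpha_j=\alpha_i$. Therefore
\[
f(x)=f_j(x)\ge\alpha_j=\alpha_i=f_i(\bar x)\ge f(\bar x).
\]
As $U_i$ is open, $\bar x\in\Sol_1$. Taking $x=\bar x$ gives $f_i(\bar x)=f(\bar x)$.
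\end{proof}

\section{Local and Global Solution Sets}

The following statement contains the structure theorem \cite[Theorem~4.1]{HHY}. The formula for $\Sol$ is the one used in \cite{PL,HHY}.

\begin{Theorem}\label{main}
Assume {\bf(A)} and let $\bar\alpha:=\min_{j\in J}\alpha_j$. Then
\begin{equation}\label{formula}
\Sol_1=\bigcup_{i\in J}\big(\Sol^i\cap U_i\big),\qquad
\Sol=\bigcup_{i\in J,\ \alpha_i=\bar\alpha}\Sol^i.
\end{equation}
Thus each of $\Sol_1$ and $\Sol$ is a union of at most $q$ convex subsets of $C$. If $C$ is closed and $g$ is lower semicontinuous, then the sets $\Sol^i$ are closed.
\end{Theorem}

\begin{proof}
Every point of $C$ has an active index, so Lemmas~\ref{nec} and~\ref{suf} give the first equality. Next, $\inf_Cf=\bar\alpha$. Hence a point $x\in C$ lies in $\Sol$ if and only if $f_i(x)=\bar\alpha$ for some $i$. Since $f_i(x)\ge\alpha_i\ge\bar\alpha$, this is the second equality. Finally, $\Sol^i$ is the intersection of $C$ with a sublevel set of $g-h_i$, which gives the last assertion.
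\end{proof}

Following \cite{HHY}, call a subset of $C$ \textit{semi-closed generalized polyhedral convex} if it has the form $P\cap V$, where $P\subset C$ is generalized polyhedral convex and $V\subset C$ is convex and relatively open in $C$. The next result contains \cite[Theorem~4.2]{HHY}.

\begin{Theorem}\label{poly}
Assume {\bf(A)}, and let $g$ and $C$ be generalized polyhedral convex. Then, in \eqref{formula}, each $\Sol^i$ is generalized polyhedral convex and each $\Sol^i\cap U_i$ is semi-closed generalized polyhedral convex.
\end{Theorem}

\begin{proof}
By Lemma~\ref{rep}, $g=\max\{g_1,\dots,g_m\}$ on $C$ with each $g_k$ continuous and affine. If $\alpha_i=-\infty$, then $\Sol^i=\emptyset$. Otherwise, $\Sol^i$ is obtained from $C$ by adding the $m$ affine inequalities $g_k(x)-h_i(x)\le\alpha_i$. Now take $P=\Sol^i$ and $V=C\cap U_i$.
\end{proof}

Our last theorem contains \cite[Theorem~4.5]{HHY} and, combined with Theorem~\ref{poly}, also \cite[Theorem~4.6]{HHY}. It requires no continuity or semicontinuity of $g$.

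\begin{Theorem}\label{comp}
Under {\bf(A)}, the set $\Sol_1$ has at most $q$ connected components. Each component is a union of some of the sets $A_i:=\Sol^i\cap U_i$, and $f$ is constant on it. Any two points of a component are joined within it by a path made of at most $q$ line segments.
\end{Theorem}

\begin{proof}
By Lemmas~\ref{nec} and~\ref{suf}, $f=\alpha_i$ on $A_i$ and
\[
A_i=\{x\in\Sol_1\mid i\in J(x)\}=\{x\in\Sol_1\mid h_j(x)\le h_i(x)\ \text{ for all } j\in J\}.
\]
In particular, $A_i$ is closed in $\Sol_1$. Form the graph whose vertices are the indices $i$ with $A_i\ne\emptyset$, two of them being adjacent when the corresponding sets meet. For each component $K$ of this graph, let $\Omega_K:=\bigcup_{i\in K}A_i$.

Adjacent indices have the same value $\alpha_i$, so $f$ is constant on $\Omega_K$. To join two points of $\Omega_K$, follow a simple path in $K$ and use one segment in each convex set $A_i$ along it. This takes at most $q$ segments and shows that $\Omega_K$ is connected. The sets $\Omega_K$ form a finite partition of $\Sol_1$ into relatively closed sets, so they are also relatively open. Hence they are the connected components of $\Sol_1$.
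\end{proof}

\begin{Example}\label{ex1}
Take the data of \cite[Example~3.6]{HHY}: $X=\R$, $C=[-2,3]$, $g=0$, and $h_1(x)=-x-1$, $h_2(x)=0$, $h_3(x)=x-1$. Then
\[
\begin{array}{c|ccc}
i&\alpha_i&\Sol^i&U_i\\ \hline
1&-1&\{-2\}&(-\infty,-1)\\
2&0&[-2,3]&(-1,1)\\
3&-2&\{3\}&(1,+\infty)
\end{array}
\]
and \eqref{formula} gives $\Sol_1=\{-2\}\cup(-1,1)\cup\{3\}$ and $\Sol=\{3\}$, in agreement with \cite{HHY}.
\end{Example}

\begin{Example}
Let $X=C=\R$, $g(x)=x^2$, and $h_j(x)=2jx-j^2$ for $j=1,\dots,q$. Then $f_j(x)=(x-j)^2$, so $\Sol_1=\Sol=\{1,\dots,q\}$. Thus the bound $q$ on the number of convex sets, and on the number of components, is attained for every $q$.
\end{Example}

\begin{Remark}\label{rem1}
Claim~2 in the proof of \cite[Theorem~4.1]{HHY} asserts that $\{x\in C\mid J(x)\subset J_1\}$ is convex for every nonempty $J_1\subset J$. In Example~\ref{ex1} with $J_1=\{1,3\}$, however, this set is $[-2,-1)\cup(1,3]$. That proof can be repaired by using the convex sets $\{x\in C\mid J(x)=J_1\}$. It can also be shortened by extending the criterion of \cite{DT} to $X$ and using it in place of subdifferentials. Even then, one has to control the active indices near each point to obtain local optimality, and afterwards sort the points into $2^q-1$ classes to obtain convexity. The sets $U_i$ replace both steps.
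\end{Remark}

\begin{Remark}\label{rem2}
The proof of \cite[Theorem~4.5]{HHY} uses two general lemmas \cite[Lemmas~4.3 and~4.4]{HHY}. They assert that the closure of a convex set relative to any larger set is convex, and that a connected finite union of convex sets is connected by line segments. Both fail for $D=M\cup\{z\}$, where $M$ is a dense proper linear subspace of $\ell^2$ and $z\notin M$. Indeed, $D$ is the relative closure of $M$, hence connected. Yet no nondegenerate segment in $D$ contains $z$: such a segment would contain two points of $M$, which forces $z\in M$. Theorem~\ref{comp} shows that the conclusions drawn for $\Sol_1$ in \cite{HHY} are nevertheless correct, because the convex sets $A_i$ are already closed in $\Sol_1$.
\end{Remark}

\section{Conclusions}

The local solutions of \eqref{P} are obtained by solving $q$ convex programs and intersecting each solution set with an open convex set determined by their optimal values. Once $h$ is written as a maximum of affine functions, the only optimization fact needed is that a local minimizer of a convex function is global. Theorems~4.1, 4.2, 4.5, and~4.6 of \cite{HHY} follow, in any real topological vector space and with no interiority assumption on $\dom h$. The results of \cite{HHY} on DC algorithms are independent of these theorems and have not been considered here.

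\end{document}
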